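\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cX}{\mathcal{X}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Faster Walsh-Hadamard Transform of Small Integers,\\ and of Low-Degree Inputs over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Alman showed that the length-$N$ Walsh-Hadamard transform over a constant-sized finite field takes $O(N\log N/\log\log N)$ bit operations, beating the arithmetic algorithms known at the time. Arithmetic circuits have since overtaken his bound. We obtain a much larger saving over the best arithmetic circuits, without the restriction to a finite field. Fix any $\eps>0$.

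If the inputs are integers of at most $\sqrt{\log N}$ bits, such as the values of a Boolean function, then their exact transform over $\Z$ can be computed with $O(N(\log N)^{1+\eps})$ bit operations, or in $O(N(\log N)^{\eps})$ time on a word RAM. Both bounds are optimal up to the factor $(\log N)^{\eps}$. In contrast, linear circuits need $\Omega(N\sqrt{\log N})$ arithmetic operations, and evaluating the best ones gives $O(N(\log N)^{3/2+\eps})$ bit operations.

Over a constant-sized field of odd characteristic, we give circuits of size $O(N(\log N)^{1+\eps}/s)$ for inputs supported on indices of Hamming weight at most $\frac12\log N-s$. For unrestricted inputs over such a field, we do not improve the known bound of $O(N(\log N)^{1/2+\eps})$.
\end{abstract}

\section{Introduction}

For $N=2^n$, the Walsh-Hadamard transform is the $N\times N$ matrix
\[
H_N=\begin{bmatrix}1&1\\1&-1\end{bmatrix}^{\otimes n}.
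\]
The fast Walsh-Hadamard transform multiplies $H_N$ by a vector with $N\log N$ additions and subtractions, and this was long thought to be optimal up to a constant. Alman~\cite{Alman23} asked what can be gained from operations that are not arithmetic. Using lookup tables, he showed that $O(N\log N/\log\log N)$ bit operations suffice over a finite field of constant size.

The arithmetic complexity has since been settled in characteristic zero. Alman and Rao~\cite{AR23} improved the leading constant. OpenAI saved a small power of $\log N$ for the Fourier transform~\cite{OpenAIDFT}, and then proved a lower bound of $\Omega(N\sqrt{\log N})$ and an upper bound of $O(N(\log N)^{1/2+\eps})$ for linear circuits~\cite{OpenAIsqrt}. Alman~\cite{Alman26} matched the lower bound for $H_N$ over $\Q$, and Ye~\cite{Ye26} did so with layered circuits. Ye also gave circuits of size $O(N(\log N)^{1/2+\eps})$ with integer coefficients. These work over every finite field, so they supersede the lookup table algorithm. By a bound of Obuchi (see \cite[Theorem 14.4]{Ye26}), layered linear circuits cannot lower the exponent $1/2$ over any field of characteristic other than $2$.

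Alman's question thus arises again, now against optimal arithmetic circuits. We study it over the integers. A basic example is the Walsh spectrum of a Boolean function. Each input is a single bit, but the values soon become too long for tables to help, and the outputs have $\Theta(\log N)$ bits. The fast Walsh-Hadamard transform takes $O(N(\log N)^2)$ bit operations here, and Ye's integer circuits, evaluated modulo $2^{O(n)}$, take $O(N(\log N)^{3/2+\eps})$. We know of no earlier bound with an exponent below $3/2$. Small inputs cannot reduce the number of linear gates, because a linear circuit that is correct on the unit vectors is correct everywhere.

We lower the exponent from $3/2$ to $1+\eps$, which nearly matches the length of the output. Our main tool is a faster transform over finite fields for inputs of low degree.

\subsection{Model of computation}

A \emph{bit operation} in this paper is a gate of a Boolean circuit with fan-in two. As in~\cite{Alman23}, fixed rearrangements of the data are not charged. We will not need lookup tables. We also consider the standard deterministic word RAM with words of $\Theta(\log N)$ bits. There we charge for everything, including addressing, data movement and preprocessing.

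\subsection{Results: the integers}

Our main result is the following.

\begin{theorem}\label{thm:int}
Fix $\eps>0$. Let $N=2^n$ and $0\le\beta\le n$. Given $v\in\Z^N$ with entries of absolute value at most $2^\beta$, the vector $H_Nv$ can be computed exactly with
\[
O\Big(N\cdot\big(\beta+\sqrt{\log N}\big)\cdot(\log N)^{1/2+\eps}\Big)
\]
bit operations. For $\beta=O(\sqrt{\log N})$, this is $O(N(\log N)^{1+\eps})$.
\end{theorem}

Already for inputs in $\{-1,0,1\}$, every Boolean circuit needs $\Omega(N\log N)$ gates (Proposition~\ref{prop:lower}). Alman's paper ends by asking for a speedup on the word RAM. Our saving carries over to that model.

\begin{theorem}\label{thm:ram}
Fix $\eps>0$ and let $N=2^n$. Given $v\in\Z^N$ with entries of absolute value at most $2^{\sqrt{\log N}}$, a deterministic word RAM can compute $H_Nv$ exactly in time $O(N(\log N)^{\eps})$.
\end{theorem}

The output fills $\Theta(N)$ words, so this is also nearly optimal. It is smaller, by a factor of $(\log N)^{1/2-\eps}$, than the number of gates in any linear circuit for $H_N$ over $\Q$.

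The idea is that most digits of the output are cheap. We write $H_N$ as a sum of $O(\log n)$ integer matrices, one for each scale $s$ between about $\sqrt n$ and $n$. The matrix at scale $s$ contributes a number with only about $s$ significant bits, which lie around bit position $n/2$. Modulo a small prime, the same matrix can be applied with only about $n/s$ operations per entry. Each scale therefore costs about $n$ bit operations per entry.

\subsection{Results: finite fields}

The bound of $n/s$ comes from our second algorithm. Index $v$ by $\{0,1\}^n$, and say that $v$ has \emph{degree at most $d$} if it vanishes at all indices of Hamming weight above $d$. Then $H_Nv$ lists the values on $\{\pm1\}^n$ of a multilinear polynomial of degree at most $d$.

\begin{theorem}\label{thm:ff}
Fix $\eps>0$ and a finite field $\F_q$ of odd characteristic, and let $N=2^n$.
\begin{enumerate}
\item[(a)] Let $0\le d\le n$ and $s=\max(0,n/2-d)$. There is a Boolean circuit of size $O\big(Nn^{1+\eps}/(\sqrt n+s)\big)$ that computes $H_Nv$ for all $v\in\F_q^N$ of degree at most $d$.
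\item[(b)] For every $0\le r\le n$ and every set of at most $N/2^r$ indices, there is a Boolean circuit of size $O\big(Nn^{1+\eps}/(\sqrt n+r)\big)$ that computes $H_Nv$ for all $v\in\F_q^N$ supported on that set.
\end{enumerate}
\end{theorem}

For $s=0$ or $r=0$ this is Ye's bound, which we use and do not improve. We save a power of $\log N$ over it as soon as $s$ or $r$ is $n^{1/2+\Omega(1)}$. For instance, polynomials of degree $0.49n$ can be evaluated everywhere with $O(N(\log N)^\eps)$ bit operations. Classical methods take $O(dN)$ operations in degree $d$ (see~\cite{FES} for $\F_2$), and $O(N\log k)$ operations for $k$ prescribed inputs or outputs~\cite{AL09}.

Several ingredients come from earlier work. Splitting $H_N$ according to whether Hamming weights are close to $n/2$ follows the non-rigidity argument of Alman and Williams~\cite{AW17}. The expansion we split is classical, and its divisibility properties underlie the numerical normal form of Boolean functions~\cite{CG99}. Pairs of low-rank matrices in different characteristics go back to Frankl and Wilson~\cite{FW81}, and OpenAI used such pairs to speed up transforms~\cite{OpenAIMult,OpenAIDFT}. We use commutators in the manner of Ben-Or and Cleve~\cite{BC92}. The closest precedents for Section~\ref{sec:blocks} are Alman's circuits over $\Q$ for sparse matrices and for sums of chirps~\cite{Alman26}, as presented in \cite[Lemma 15.2]{Ye26}. They have smaller overheads than ours, but we need explicit circuits in positive characteristic. Our contributions are the tradeoff $n/s$ of Section~\ref{sec:ff} and its combination with a count of significant bits in Section~\ref{sec:int}.

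\section{Preliminaries}

\subsection{Notation}

Logarithms are in base $2$, except for $\ln$, and $[K]=\{1,\dots,K\}$. We identify $\{0,1\}^n$ with $\F_2^n$ and with the subsets of $[n]$, and write $|x|$ for Hamming weight. By Hoeffding's inequality, at most an $e^{-2\tau^2/n}$ fraction of all $x\in\{0,1\}^n$ have $|x|\le n/2-\tau$.

The indices of a vector are called \emph{addresses}. A permutation of the addresses is identified with the matrix that permutes the standard basis vectors in the same way. Throughout, $\F$ is a field of characteristic other than $2$. Implied constants may depend on $\eps,\delta,\eta$. In bounds for linear circuits, they do not depend on $\F$. We assume that $n$ is large whenever this is convenient.

\subsection{Linear circuits}

A gate of a \emph{linear circuit} over $\F$ outputs a fixed linear combination of two earlier values. The \emph{cost} of a matrix is the number of gates needed to apply it, divided by the number of addresses. When we restrict a matrix to some rows or columns, we still divide by the full number of addresses. By the transposition principle~\cite[Chapter 13]{BCS97}, if a matrix has cost $\kappa$, then its transpose has cost $O(\kappa+1)$.

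We use the following result only in small characteristic. Theorems~\ref{thm:int} and~\ref{thm:ram} do not depend on it.

\begin{theorem}[{Ye \cite[Theorem A.1]{Ye26}}]\label{thm:ye}
For every fixed $\eps>0$, the matrix $H_{2^n}$ has a linear circuit with integer coefficients and size $O(2^nn^{1/2+\eps})$.
\end{theorem}

\subsection{Matrices of interest}

We write $H=H_N$, so that $H[y,x]=(-1)^{|x\cap y|}$. Let $t(n)$ be the largest cost over $\F$ of $H_{2^k}$ for $k\le n$. Then $t(n)\le n$.

Let $Z[S,x]$ be $1$ if $S\subseteq x$ and $0$ otherwise, and let $D$ be diagonal with $D[S,S]=(-2)^{|S|}$. Checking the case $n=1$ and taking Kronecker powers gives
\begin{equation}\label{eq:factor}
H=Z^{\mathsf T}DZ\qquad\text{and}\qquad Z=GH,\quad\text{where } G=\begin{bmatrix}1&0\\ 1/2&-1/2\end{bmatrix}^{\otimes n}.
\end{equation}

A \emph{convolution} on $\F_2^n$ is a linear combination of translations. All convolutions are diagonalized by $H$. A \emph{cube sum} is a convolution $\Gamma=\sum_{i=1}^n\lambda_iF_i$, where $\lambda_i\in\F$ and $F_i$ flips bit $i$ of the address. Let $c(n)$ be the largest cost of a cube sum in dimension at most $n$. Then $c(n)\le n$. We take $c(n)$ and $t(n)$ to be at least $1$.

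The \emph{raising part} of $\Gamma$ keeps only the flips from $0$ to $1$, and the \emph{lowering part} keeps the others. If $\Lambda$ is diagonal with $\Lambda[x,x]=|x|$, these parts are $\frac12(\Gamma\pm(\Lambda\Gamma-\Gamma\Lambda))$. Hence both have cost $O(c(n))$.

\section{Sums of Transforms on Disjoint Blocks}\label{sec:blocks}

Suppose that an address contains $K$ disjoint blocks of bits, and that we want the sum of $K$ transforms, one on each block. We show that this is barely more expensive than one of them. We first need two low-rank matrices with complementary zeros.

\begin{lemma}\label{lem:fw}
Fix $\delta>0$. For every $K\ge1$ there are $h,w=O(K^\delta)$ and vectors $u_j,u'_j\in\F_2^h$ and $a_j,a'_j\in\F^w$, for $j\in[K]$, such that:
\begin{enumerate}
\item[(i)] $u_j\cdot u'_j=1$ and $a_j\cdot a'_j=1$ for all $j$;
\item[(ii)] if $i\ne j$, then $a_i\cdot a'_j=0$, or else $u_i\cdot u'_j=u_j\cdot u'_i=0$.
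\end{enumerate}
\end{lemma}

\begin{proof}
Choose an integer $b\ge2$ with $(eb/2)^{2/b}\le2^\delta$. Identify $[K]$ with a subset of $\{0,1\}^L$, where $L=\max(1,\lceil\log K\rceil)$, and let $d=d(i,j)$ be Hamming distance.

Let $Q$ be a power of a prime $p$. By Lucas' theorem, $\sum_{k<Q}(-1)^k\binom dk$ is congruent modulo $p$ to $1$ if $Q\mid d$, and to $0$ otherwise. For fixed $j$, the number $\binom{d(i,j)}k$ is the $k$th elementary symmetric polynomial in $L$ quantities, each of the form $i_l$ or $1-i_l$. So in characteristic $p$, the indicator of $Q\mid d(i,j)$ is a polynomial of degree less than $Q$ in the bits of $i$.

Let $P$ be the least of $1,2,4,\dots$ with $P\ge L/b$, so that $P-1\le 2L/b$. Let $u_i$ list the values at $i$ of the multilinear monomials of degree less than $P$. Choose the coefficient vector $u'_j$ so that $u_i\cdot u'_j$ is the indicator of $P\mid d(i,j)$. The dimension is $h=\sum_{k<P}\binom Lk\le(eb/2)^{2L/b}=O(K^\delta)$.

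Next we choose a function $\theta$ with values in $\F$ such that $\theta(0)=1$ and $\theta(kP)=0$ for all $k\in[b]$. If the characteristic is zero or exceeds $b$, take $\theta(d)=\prod_{k=1}^b(1-d/(kP))$. If it is an odd prime $p\le b$, take the indicator of $Q\mid d$, where $Q\le b^2$ is the least power of $p$ above $b$. In both cases $\theta(d(i,j))$ has degree at most $b^2$ in the bits of $i$. It can therefore be written as $a_i\cdot a'_j$ in dimension $w\le(L+1)^{b^2}=O(K^\delta)$.

Property (i) is immediate. For (ii), either $P\nmid d(i,j)$, or $d(i,j)=kP$ with $k\in[b]$.
\end{proof}

In the next lemma, the addresses are tuples $(x_1,\dots,x_K,y)$ with $x_j\in\F_2^g$ and $y\in\F_2^m$. For a $2^g\times2^g$ matrix $T$, let $T^{(j)}$ act as $T$ on $x_j$ and as the identity on the rest of the address.

\begin{lemma}\label{lem:blocks}
For every $\delta>0$ there is a constant $C$ such that, if $m\ge3K+CK^\delta g$, then each of the following maps can be computed with at most $CK^\delta\,(c(K)+t(g))\cdot2^{Kg+m}$ gates.
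\begin{enumerate}
\item[(a)] The matrix $\sum_jT_j^{(j)}F_j$, where $T_1,\dots,T_K$ are convolutions and $F_j$ flips bit $j$ of $y$.
\item[(b)] The map $(f_1,\dots,f_K)\mapsto\sum_jH_{2^g}^{(j)}f_j$. Here $g$ is even, $R\subseteq\F_2^g$ is a fixed set of size at most $2^g/K$, and $f_j$ is supported on the addresses with $x_j\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both parts, we may take the operator on block $j$ to be $\Phi T_j\Phi$, with $\Phi$ diagonal and $T_j$ a convolution. In (a), put $\Phi=I$ and $R=\emptyset$. In (b), split each $x\in\F_2^g$ into halves $x',x''$ and let $\chi(x)=(-1)^{x'\cdot x''}$. Put $\Phi[x,x]=\chi(x)$ and $T_j[\xi,x]=\chi(\xi+x)$. Then $(\Phi T_j\Phi)[\xi,x]=(-1)^{\xi'\cdot x''+\xi''\cdot x'}$. This is $H_{2^g}$ with its columns permuted, and we absorb the permutation into $f_j$ and $R$.

Apply Lemma~\ref{lem:fw} with exponent $\delta/7$. Regard $3K$ bits of $y$ as \emph{registers} $\rho_1,\dots,\rho_K\in\{0,1\}^3$, where bit $j$ of $y$ is the first bit of $\rho_j$. Regard $hg$ further bits as a matrix $z\in\F_2^{h\times g}$. Any remaining bits index independent copies of the problem, and we ignore them.

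\medskip\noindent\emph{Step 1: a product of seven factors.}
View $x_j$ as a row and $u_j,u'_j$ as columns. Define two involutions of the addresses,
\[
A_j:\ z\leftarrow z+u_jx_j,\qquad\qquad B_j:\ x_j\leftarrow x_j+(u'_j)^{\mathsf T}z.
\]
Obtain $C_j$ from $T_j^{(j)}$ by replacing each translation $x_j\leftarrow x_j+\xi$ with $z\leftarrow z+u_j\xi$. Since $u_j\cdot u'_j=1$, the $\F_2$-linear map $A_jB_j$ sends $(x_j,z)=(0,u_j\xi)$ to $(\xi,0)$. It therefore conjugates the second translation into the first. Hence
\begin{equation}\label{eq:word}
(\Phi T_j\Phi)^{(j)}=\Phi^{(j)}A_jB_jC_jB_jA_j\Phi^{(j)}.
\end{equation}
Call these factors $X_{j,1},\dots,X_{j,7}$, from right to left.

Suppose that $i\ne j$ and $u_i\cdot u'_j=u_j\cdot u'_i=0$. The factors with index $j$ read only $x_j$ and $(u'_j)^{\mathsf T}z$. They change only $x_j$ and $z$, and they change $z$ only by adding matrices $u_j\xi$. Such changes do not affect $x_i$ or $(u'_i)^{\mathsf T}z$, and the same holds with $i$ and $j$ exchanged. So every factor with index $i$ commutes with every factor with index $j$.

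\medskip\noindent\emph{Step 2: commutators.}
Give each register a ninth state $*$, and let $\cX$ be the set of addresses in which $\rho_j=*$ occurs only when $x_j\in R$. This increases the number of addresses by a factor of at most $(1+\frac1{8K})^K\le2$. Let $e_j^{\sigma\to\sigma'}$ be the operator that changes $\rho_j$ from $\sigma$ to $\sigma'$, and kills the basis vectors with $\rho_j\ne\sigma$.

Fix distinct states $\sigma_0,\dots,\sigma_7$, of which only $\sigma_0$ may be $*$. For $\lambda\in\F^K$ and $k\in[7]$, put
\[
E_k(\lambda)=\sum_j\lambda_j\,X_{j,k}\,e_j^{\sigma_{k-1}\to\sigma_k},\qquad
W_k(\lambda)=\sum_j\lambda_j\,X_{j,k}\cdots X_{j,1}\,e_j^{\sigma_0\to\sigma_k}.
\]
The $j$th term of either sum changes only $x_j$, $z$ and $\rho_j$, and leaves $\rho_j\ne*$. So these operators preserve the space of vectors supported on $\cX$.

For $l\in[w]$, define $\mu^l,\nu^l\in\F^K$ by $\mu^l_j=a_j[l]$ and $\nu^l_j=\lambda_ja'_j[l]$. We claim that for $k\ge2$,
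\begin{equation}\label{eq:comm}
W_k(\lambda)=\sum_{l=1}^w\Big(E_k(\mu^l)\,W_{k-1}(\nu^l)-W_{k-1}(\nu^l)\,E_k(\mu^l)\Big).
\end{equation}
The right side is the sum over all $i,j$ of $\lambda_j(a_i\cdot a'_j)$ times the commutator of
\[
X_{i,k}\,e_i^{\sigma_{k-1}\to\sigma_k}\qquad\text{and}\qquad X_{j,k-1}\cdots X_{j,1}\,e_j^{\sigma_0\to\sigma_{k-1}}.
\]
If $i\ne j$, then the coefficient or the commutator vanishes, by Lemma~\ref{lem:fw}(ii) and Step 1. If $i=j$, then the coefficient is $\lambda_j$. One order of multiplication gives the $j$th term of $W_k(\lambda)$, and the other gives zero because $\sigma_k\ne\sigma_0$. This proves~\eqref{eq:comm}.

Since $W_1=E_1$, we can apply $W_7(\lambda)$ with $O(w^6)$ vector additions and $O(w^6)$ applications of operators $E_k$, with various weights.

\medskip\noindent\emph{Step 3: applying $E_k$.}
For an address in $\cX$, let $J$ be the set of $j$ with $\rho_j\in\{\sigma_{k-1},\sigma_k\}$. If $\sigma_{k-1}=*$, include only those $j$ that also have $x_j\in R$. Only the terms with $j\in J$ act on this address, and they preserve $J$ and the registers outside $J$. We treat each choice of $J$ and of those registers separately. The registers in $J$ then range over a cube of dimension at most $K$. There are three cases.
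\begin{itemize}
\item If $X_{j,k}=\Phi^{(j)}$, then for fixed $x_1,\dots,x_K,z$ the operator $E_k(\lambda)$ is the raising part of a cube sum. This covers the case $\sigma_{k-1}=*$, so in the other two cases $x_j$ is unrestricted for $j\in J$.
\item If $X_{j,k}=A_j$, note that all the $A_j$ commute. Let $\Pi$ be the permutation that applies $A_j$ for each $j\in J$ with $\rho_j=\sigma_k$. Then $A_je_j^{\sigma_{k-1}\to\sigma_k}=\Pi\, e_j^{\sigma_{k-1}\to\sigma_k}\,\Pi^{-1}$ for $j\in J$. So after a permutation of the addresses, we again have raising parts of cube sums. The same argument works for the $B_j$.
\item If $X_{j,k}=C_j$, apply $H_{2^g}$ to each of the $h$ rows of $z$. This makes every $C_j$ diagonal. Proceed as in the first case, and transform back.
\end{itemize}
Thus $E_k(\lambda)$ has cost $O(c(K)+h\,t(g))$ on $\cX$, and $W_7(\lambda)$ has cost $O(K^\delta(c(K)+t(g)))$.

\medskip\noindent\emph{Step 4: choosing the states.}
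Take $\lambda=(1,\dots,1)$. By~\eqref{eq:word}, we have $W_7(\lambda)=\sum_j(\Phi T_j\Phi)^{(j)}e_j^{\sigma_0\to\sigma_7}$.

For (a), add up these operators over the eight choices of $\sigma_0\in\{0,1\}^3$. In each, let $\sigma_7$ be $\sigma_0$ with its first bit flipped, and let $\sigma_1,\dots,\sigma_6$ be the other six states of $\{0,1\}^3$.

For (b), take $\sigma_0=*$ and any $\sigma_7\in\{0,1\}^3$. The vector $f=\sum_je_j^{\sigma_7\to*}f_j$ is supported on $\cX$. In its $j$th summand, register $j$ is the only one in state $*$. So the summands have disjoint supports, forming $f$ takes no gates, and
\[
W_7(\lambda)f=\sum_j(\Phi T_j\Phi)^{(j)}\,e_j^{\sigma_7\to\sigma_7}f_j.
\]
Adding over the eight choices of $\sigma_7$ gives the required vector.
\end{proof}

Part (a) reduces large cube sums to smaller ones, so it can be iterated.

\begin{lemma}\label{lem:cube}
For every fixed $\eps>0$, we have $c(n)=O(n^\eps)$.
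\end{lemma}

\begin{proof}
Suppose that $c(n)=O(n^\gamma)$ for some $0<\gamma\le1$, as is true for $\gamma=1$. Fix $0<\delta<1/2$. Put $g=\lceil n^{\gamma/(1+\gamma)}\rceil$ and $K=\lceil\lceil n/2\rceil/g\rceil$.

A cube sum in dimension $n$ is the sum of two cube sums that each involve at most $Kg$ coordinates. For each of the two, group $Kg$ such coordinates into blocks $x_1,\dots,x_K$, and let $y$ consist of the others. The sum is then $\sum_jT_j^{(j)}$, where each $T_j$ is a cube sum in dimension $g$. Every term of $T_j$ changes the parity of $|x_j|$. So conjugation by the permutation that adds $|x_j|\bmod2$ to bit $j$ of $y$, for all $j$, turns our sum into $\sum_jT_j^{(j)}F_j$.

The string $y$ has $n/2-o(n)$ bits, whereas $3K+CK^\delta g=o(n)$. Lemma~\ref{lem:blocks}(a) therefore gives
\[
c(n)=O\big(n^\delta(K^\gamma+g)\big)=O\big(n^{\gamma/(1+\gamma)+\delta}\big).
\]
The map $\gamma\mapsto\gamma/(1+\gamma)$ sends $1/k$ to $1/(k+1)$. For small enough $\delta$, a constant number of rounds brings the exponent below $\eps$.
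\end{proof}

\section{Walsh-Hadamard Transform over Finite Fields}\label{sec:ff}

For $1\le s\le n/2$, let $\ell(n,s)$ be the cost of $H$ restricted to the columns $x$ with $|x|\le n/2-s$. Such an $x$ must have unusually low weight in some short block. Until that block is transformed, we can work with a very short array.

\begin{lemma}\label{lem:tail}
Fix $\delta,\eta>0$, and let $g$ be the least even integer with $g\ge6(n/s)^2\ln n$. If $g\le n^{1-\eta}$, then $\ell(n,s)=O(n^\delta\,t(g))$.
\end{lemma}

\begin{proof}
Partition the coordinates into $K=\lfloor n/g\rfloor$ full blocks of size $g$ and at most one shorter block. There are at most $2n/g$ blocks. Call a block of $x$ \emph{light} if its weight is at least $sg/(2n)$ below half of its size. If $|x|\le n/2-s$, then some block of $x$ is light. By Hoeffding's inequality, the light settings of any one block form a fraction at most $e^{-s^2g/(2n^2)}\le n^{-3}$.

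Write the input as $v=\sum_jv_j$, where $v_j$ keeps the entries whose first light block is block $j$. Let $f_j$ be the result of transforming $v_j$ in all coordinates outside block $j$. The fast Walsh-Hadamard transform does this using only addresses in which block $j$ is light, so it takes at most $n\cdot N/n^3$ gates. All the $f_j$ together take $O(N)$ gates.

It remains to transform each $f_j$ in block $j$ and add the results. For the shorter block we do this directly, at cost $O(t(g))$. Divide the full blocks into two groups of at most $\lceil K/2\rceil$ blocks. Apply Lemma~\ref{lem:blocks}(b) to each group, with exponent $\delta'=\frac12\min(\delta,\eta)$, with $R$ the set of light settings, and with $y$ the coordinates outside the group. There are at least $n/2-g$ such coordinates. This is enough, since $24\ln n\le g\le n^{1-\eta}$ implies $3K+CK^{\delta'}g=o(n)$. By Lemma~\ref{lem:cube}, the cost is $O(n^{\delta/2}(c(K)+t(g)))=O(n^\delta t(g))$.
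\end{proof}

We now cut off the expansion $H=Z^{\mathsf T}DZ$ at distance $s$ from the middle weight. For a positive integer $s$, let $P_s$ be the diagonal projection onto the addresses with $|x|\le n/2+s$. Let $D_s$ be $D$ with the entries at $|S|<n/2-s$ replaced by zero. Define the integer matrix
\[
Y_s=P_sZ^{\mathsf T}D_sZP_s.
\]
For $s\ge n/2$ we have $Y_s=H$. Put $s_0=\lceil\sqrt{n\ln n}\,\rceil$.

\begin{lemma}\label{lem:window}
The matrices $Y_s$ have the following properties.
\begin{enumerate}
\item[(a)] Every row and column of $Y_s$ has at most $(n+1)^{4s}$ nonzero entries. Every entry is divisible by $2^{\max(0,\lceil n/2\rceil-s)}$. The absolute values in each row sum to at most $(n+1)^{4s}\,2^{n/2+s}$.
\item[(b)] If the characteristic of $\F$ is zero or exceeds $n$, then $Y_s$ has cost $O(s\cdot c(n))$.
\item[(c)] If $s_0\le s\le n/2$, then $H-Y_s$ has cost $O(\ell(n,s)+1)$.
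\end{enumerate}
\end{lemma}

\begin{proof}
(a) The entry $Y_s[y,x]$ is zero unless $|x|,|y|\le n/2+s$. In that case, it is the sum of $(-2)^{|S|}$ over all $S\subseteq x\cap y$ with $|S|\ge n/2-s$. In each term, $S$ arises from $y$ by deleting at most $2s$ elements, and $x$ arises from $S$ by adding at most $2s$ elements. So a row contains at most $(n+1)^{4s}$ terms in all, each with $n/2-s\le|S|\le n/2+s$. The claims follow, since $Y_s$ is symmetric.

(b) Let $\nabla$ be the lowering part of the cube sum with all weights $1$. Then $\nabla^k[S,x]$ is $k!$ if $S\subseteq x$ and $|x\setminus S|=k$, and is zero otherwise. Hence
\[
D_sZP_s=D_s\Bigg(\sum_{k=0}^{\min(2s,n)}\frac{\nabla^k}{k!}\Bigg)P_s,
\]
which has cost $O(s\cdot c(n))$. Now use $Y_s=(D_sZP_s)^{\mathsf T}D^{-1}(D_sZP_s)$.

(c) By~\eqref{eq:factor},
\[
H-Y_s=(I-P_s)H\;+\;P_sH(I-P_s)\;+\;P_s\,HG^{\mathsf T}(D-D_s)GH\,P_s.
\]
Complementing $x$ multiplies $H[y,x]$ by $(-1)^{|y|}$, and $H$ is symmetric. So the restriction of $H$ to the rows, or to the columns, of weight above $n/2+s$ has cost $O(\ell(n,s)+1)$. This handles the first two terms.

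Let $\mathcal L=\{S:|S|<n/2-s\}$. This family is closed under taking subsets, and $|\mathcal L|\le N/n^2$. The matrix $D-D_s$ is supported on $\mathcal L$, and $G[S,S']$ is nonzero only when $S'\subseteq S$. Thus the third term uses only the rows $\mathcal L$ of the right factor $H$, the columns $\mathcal L$ of the left factor $H$, and the $\mathcal L\times\mathcal L$ submatrix of $G$. That submatrix and its transpose can be applied one coordinate at a time without leaving $\mathcal L$, which takes $O(n|\mathcal L|)=O(N)$ gates.
\end{proof}

These two lemmas recover the known exponent $1/2$. We include the argument because we will need explicit circuits in large characteristic.

\begin{lemma}\label{lem:dense}
For every fixed $\eps>0$, we have $t(n)=O(n^{1/2+\eps})$.
\end{lemma}

\begin{proof}
If the characteristic is positive and at most $n$, use Theorem~\ref{thm:ye}. Otherwise, put $\eta=\min(\eps/2,1/4)$ and $s=\lceil n^{1/2+\eta}\rceil$. The block size in Lemma~\ref{lem:tail} is then $O(n^{1-2\eta}\log n)$, which is at most $n^{1-\eta}$ for large $n$. Write $H=Y_s+(H-Y_s)$. By Lemmas~\ref{lem:cube}, \ref{lem:tail} and~\ref{lem:window}, the cost of $H$ is
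\[
O\big(n^{1/2+2\eta}\big)+O\big(n^{\eta/4}\big)\cdot t\big(\lfloor n^{1-\eta}\rfloor\big).
\]
Since $\eta/4+(1-\eta)(1/2+2\eta)<1/2+2\eta$, induction on $n$ gives $t(n)=O(n^{1/2+2\eta})$.
\end{proof}

We can now prove the tradeoff on which all of our theorems rest.

\begin{lemma}\label{lem:tradeoff}
Fix $\eps>0$. For $1\le s\le n/2$ we have $\ell(n,s)=O(n^{1+\eps}/s)$. For every integer $s\ge s_0$, the matrix $H-Y_s$ has cost $O(n^{1+\eps}/s)$.
\end{lemma}

\begin{proof}
If $s\le n^{1/2+\eps/2}$, then $\ell(n,s)\le t(n)=O(n^{1/2+\eps/2})$, which suffices. Otherwise, the block size $g=O((n/s)^2\log n)$ is at most $n^{1-\eps/2}$ for large $n$. Lemmas~\ref{lem:tail} and~\ref{lem:dense} then give
\[
\ell(n,s)=O\big(n^{\eps/3}g^{1/2+\eps/3}\big)=O\big(n^{1+\eps}/s\big).
\]
The second claim follows from Lemma~\ref{lem:window}(c) if $s\le n/2$. For larger $s$, the matrix is zero.
\end{proof}

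\begin{proof}[Proof of Theorem~\ref{thm:ff}]
A linear gate over $\F_q$ takes $O(1)$ bit operations. Part (a) follows from Lemma~\ref{lem:dense} when $s\le\sqrt n$, and from Lemma~\ref{lem:tradeoff} otherwise.

For (b), put $s=\lfloor r/(4\log(n+1))\rfloor$. If $s<s_0$, then $r=O(\sqrt n(\log n)^{3/2})$, and Lemma~\ref{lem:dense} with exponent $\eps/2$ suffices. Otherwise, write $H=Y_s+(H-Y_s)$. By Lemma~\ref{lem:window}(a), the relevant columns of $Y_s$ contain at most $(n+1)^{4s}N/2^r\le N$ nonzero entries, so we apply them directly. By Lemma~\ref{lem:tradeoff}, the other summand has cost $O(n^{1+\eps/2}/s)=O(n^{1+\eps}/(\sqrt n+r))$.
\end{proof}

\section{Walsh-Hadamard Transform over the Integers}\label{sec:int}

As $s$ grows, the vector $Y_sv$ has more significant bits, but $H-Y_s$ becomes cheaper. We exploit both facts by computing the differences between consecutive scales, each with its own set of primes.

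We need one standard fact, which follows from product trees and fast integer multiplication~\cite[Chapter 10]{vzGG}. Fix $b=n^{O(1)}$ distinct primes of $O(\log n)$ bits each. An $O(b)$-bit integer can be reduced modulo all of them with $b\,(\log n)^{O(1)}$ bit operations. Within the same bound, an integer whose absolute value is less than half of their product can be recovered from its residues.

\begin{proof}[Proof of Theorem~\ref{thm:int}]
Put $s_i=2^is_0$, and let $k=O(\log n)$ be the first index with $s_k\ge n/2$. Then $s_k\le n$, and
\[
H=\sum_{i=0}^kM_i,\qquad\text{where } M_0=Y_{s_0}\text{ and } M_i=Y_{s_i}-Y_{s_{i-1}}\text{ for }i\ge1.
\]

We first count significant bits. Let $d_i=\max(0,\lceil n/2\rceil-s_i)$. By Lemma~\ref{lem:window}(a), the vector $q_i=2^{-d_i}M_iv$ has integer entries. Since $d_i\ge n/2-s_i$, their absolute values are at most
\[
2\,(n+1)^{4s_i}\,2^{2s_i+\beta}\le2^{b_i},\qquad\text{for an integer } b_i=O(\beta+s_i\log n).
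\]

Next we count gates. Over $\F_p$, for any prime $p>n$, the matrix $M_i$ has cost $O(n^{1+\eps/2}/s_i)$. For $i\ge1$, this follows from Lemma~\ref{lem:tradeoff}, because $M_i=(H-Y_{s_{i-1}})-(H-Y_{s_i})$. For $i=0$, Lemmas~\ref{lem:window}(b) and~\ref{lem:cube} give cost $O(s_0n^{\eps/4})$, which suffices because $s_0^2=O(n\log n)$.

To compute $q_i$, take the first $b_i+2$ primes above $n$. As $b_i=O(n\log n)$, they have $O(\log n)$ bits each, and their product exceeds $2^{b_i+1}$. Reduce $v$ modulo these primes. Apply the linear circuit for $2^{-d_i}M_i$ over each of the prime fields, and recover the entries of $q_i$ from their residues. Every linear gate takes $(\log n)^{O(1)}$ bit operations. Since $s_i\ge\sqrt n$, the number of bit operations for $q_i$ is at most
\[
N\cdot b_i\cdot\frac{n^{1+\eps/2}}{s_i}\cdot(\log n)^{O(1)}\;\le\;N\,(\beta+\sqrt n)\,n^{1/2+\eps/2}\,(\log n)^{O(1)}.
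\]

Finally, we output $Hv=\sum_i2^{d_i}q_i$. For each entry, this is a sum of $O(\log n)$ integers of $O(n\log n)$ bits. Summing over the $O(\log n)$ scales and absorbing the powers of $\log n$ into $n^{\eps/2}$ completes the proof.
\end{proof}

For the word RAM, we generate this circuit for a slightly smaller length and evaluate it on many inputs at once.

\begin{proof}[Proof of Theorem~\ref{thm:ram}]
We first check that the circuit of Theorem~\ref{thm:int} can be written down in time $O(2^nn^\kappa)$, for a constant $\kappa\ge1$ depending on $\eps$. All of its primes exceed $n$, so it does not use Theorem~\ref{thm:ye}. The primes, the vectors of Lemma~\ref{lem:fw}, and the Boolean circuits for arithmetic on single entries can be found in time $n^{O(1)}$.

Represent each intermediate vector by a list of gate names. Each step of the construction passes over such a list. For each address, it computes a new address, a weight, or a membership test, in time $n^{O(1)}$. This includes the weights in the third case of Step 3 of Lemma~\ref{lem:blocks}. Indeed, the only convolutions we use there are cube sums and convolution by $\chi$, whose eigenvalues at frequency $\xi$ are $\sum_i\lambda_i(-1)^{\xi_i}$ and $2^{g/2}\chi(\xi)$. Addresses are grouped into cubes by sorting, and circuits are transposed by reversing their wires. The recurrences that bound the number of gates also bound the total length of the lists, up to a factor $n^{O(1)}$. This proves the claim.

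Now let $k=\lceil\kappa\log n\rceil$. Apply the fast Walsh-Hadamard transform to $k$ of the coordinates, in time $O(N\log n)$. What remains is $2^k\ge n$ transforms of length $2^{n-k}$, on entries of absolute value at most $2^{\sqrt n+k}$. Generate the circuit of Theorem~\ref{thm:int} for one such transform. This takes time $O(N)$, and the circuit has $O(2^{n-k}n^{1+\eps})$ gates.

Let $\omega=\Theta(n)$ be a power of two that is at most $n$ and at most the word size. Evaluate the circuit on $\omega$ instances at a time, storing the $\omega$ values of each gate in one word. This takes time
\[
O\big((2^k/\omega)\cdot2^{n-k}n^{1+\eps}\big)=O(Nn^\eps).
\]
Converting the inputs to this layout, and the outputs back, amounts to transposing $O(N/\omega)$ bit matrices of size $\omega\times\omega$. Each takes $O(\omega\log\omega)$ shifts and masks, by swapping off-diagonal blocks at each of $\log\omega$ scales. This adds $O(N\log n)$ time.
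\end{proof}

It remains to justify the lower bound from the introduction.

\begin{proposition}\label{prop:lower}
Suppose that a Boolean circuit reads $v\in\{-1,0,1\}^N$, with two bits per entry, and outputs $H_Nv$ in binary. Then it has at least $N(\log N-2)$ gates.
\end{proposition}

\begin{proof}
Two distinct rows $y,y'$ of $H$ agree in $N/2$ columns and disagree in $N/2$ columns. Given $k\in[n]$, set $v_x=H[y,x]$ on $2^{k-1}$ columns of each kind, and $v_x=0$ elsewhere. Then $(Hv)_y=2^k$ and $(Hv)_{y'}=0$. So the bits in positions $1,\dots,n$ of the $N$ outputs are $Nn$ distinct Boolean functions. At most $2N$ of them are input bits, and each of the others needs its own gate.
\end{proof}

\section{Conclusion}

For integers of at most $\sqrt{\log N}$ bits, we have determined the bit complexity of the Walsh-Hadamard transform, and its time on the word RAM, up to a factor of $(\log N)^{\eps}$. The saving comes from computing different parts of the answer at different precisions, which a count of arithmetic operations cannot detect.

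Three questions remain. The first is whether $O(N\log N)$ bit operations suffice for the spectrum of a Boolean function. The second concerns inputs of $\Theta(\log N)$ bits, for which Theorem~\ref{thm:int} only matches the earlier exponent $3/2$. The third is Alman's original setting of unrestricted inputs over a constant-sized field. There is no precision to trade in that setting, and we do not know whether lookup tables can achieve $o(N\sqrt{\log N})$ bit operations.

\end{document}
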